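\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathsf I}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}
\title{Common Randomness Generation over Slow Fading Channels with a Rate-Limited Reply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals generate common randomness (CR) in one round trip. The first sends a block over a single-antenna slow fading channel with Gaussian noise. The second then replies over a noiseless link of rate $R$. Both may randomize, and neither knows the signal-to-noise ratio $S$, which satisfies $\E\ln(1+S)<\infty$. We prove that the expected CR capacity equals $R+\E\ln(1+(1-e^{-R})S)$ for every state distribution with a doubling tail, such as a power law, once $R$ exceeds a threshold that depends on the distribution. Uncoded Gaussian signalling is then optimal among all schemes. We also determine the capacity for finite-state fading at large $R$, and for Rayleigh fading up to an error doubly exponentially small in $R$. Two results hold for every $R>0$. The supremum over state distributions of the loss from not knowing the state is exactly $-\ln(1-e^{-R})$. For an arbitrary state distribution, the largest rate that an outage-optimal protocol can deliver \emph{during} an outage is $R+\ln(1+(1-e^{-R})S)$. The capacity formula extends to weakly secret keys against an eavesdropper of fixed gain and, in the high-power limit, to finite correlated sources. The converses follow from a dimension-free inequality that limits what a quantizer gains from knowing the transmitter's codebook.
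\end{abstract}

\begin{IEEEkeywords}
Common randomness, slow fading, outage, expected capacity, reverse reconciliation.
\end{IEEEkeywords}

\section{Introduction}
Two terminals have common randomness (CR) when they can compute the same random variable with high probability. This resource underlies secret key agreement and many randomized protocols \cite{survey}. It also raises the rate of identification, where a receiver only tests whether one particular message was sent \cite{AD,AC}. CR differs from a message in that nobody needs to choose its value in advance.

Ahlswede and Csisz\'ar \cite{AC} characterized the CR capacity of discrete sources with one-way communication, and with a message followed by a reply. Ezzine, Wiese, Deppe and Boche \cite{EWDB} considered one-way communication over a Single-Input Single-Output (SISO) slow fading channel with an arbitrary state distribution. They showed that the outage CR capacity is the Ahlswede--Csisz\'ar function evaluated at the outage capacity of the channel. Multiple antennas are treated in \cite{MIMO1,MIMO2}. These protocols use a code of fixed rate. They guarantee nothing in an outage and gain nothing from a good state.

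For messages, the usual remedy is layered coding \cite{SS}. Yoo, Liu, Shamai and Tian \cite{YLST} showed that its worst-case loss relative to a known state is the logarithm of the number of states. The loss is therefore unbounded over all state distributions. Tang, Liu, Spasojevi\'c and Poor \cite{Tang} obtained achievable secret key rates from layered codes and a reply that names the decoded layers.

For CR there is another option. The transmitter sends Gaussian noise. The receiver, which can estimate the state, quantizes its observation and returns a hash of the result. This is reverse reconciliation \cite{Grosshans}, and its rate is known from the Gaussian source model \cite{CN,WO,Labidi}. To our knowledge, it has not been determined whether a transmitter that is free to code can do better.

The difficulty is that the receiver can adapt its quantizer to the codebook. Oohama's converse \cite{Oohama} needs a Gaussian input. Courtade's strong entropy power inequality \cite{Courtade} allows any input, but reduces to data processing when applied to a discrete one. Work on oblivious relays removes the difficulty by withholding the codebook \cite{SSSK}. The relay converses of \cite{WBO,EGN} cover arbitrary codebooks, but do not meet the rate of Gaussian quantization.

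Our main contribution is a converse that meets this rate. We prove that whatever a quantizer gains from the structure of the input is bounded \emph{linearly} by the mutual information that this structure loses at slightly larger gains. The coefficient tends to zero as the reply rate $R$ grows. On a fading channel, the gain in one state can then be charged to the loss in better states. For large $R$, this gives the exact expected CR capacity under finite-state or doubling-tailed fading. For every $R>0$, it gives the worst-case cost of not knowing the state, and the best rate during an outage among outage-optimal protocols.

\textit{Paper outline:} Section~\ref{sec2} gives the model, the definitions and the results. Section~\ref{sec3} proves the inequality. Section~\ref{sec4} derives the coding theorems, and Section~\ref{sec5} concludes.

\textit{Notation:} Information is measured in nats. We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $x_+=\max\{x,0\}$, and $\E[f;\mathcal A]=\E[f1_{\mathcal A}]$. A Markov chain is written $X-Y-Z$. We abbreviate signal-to-noise ratio by SNR.

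\section{System Model, Definitions and Main Results}\label{sec2}
\subsection{System Model}
Terminals $A$ and $B$ observe the components $X^n$ and $Y^n$ of a memoryless source $P_{XY}$ on finite alphabets. The source may be absent, in which case $X$ and $Y$ are constant. The channel from $A$ to $B$ is
\[
Z_i=GT_i+\xi_i,\qquad i=1,\dots,n,
\]
with i.i.d.\ noise $\xi_i\sim\mathcal N_{\mathbb C}(0,\sigma^2)$. The terminals know the law of the complex gain $G$, but not its value. This is the setting of \cite{EWDB}. We add private randomness $M_A,M_B$ and one reply, sent after the whole block has been received. The variables $G$, $\xi^n$, $(X^n,Y^n)$, $M_A$ and $M_B$ are independent.

A protocol of block length $n$ and reply rate $R>0$ consists of:
\begin{enumerate}
\item an input $T^n$, computed from $(X^n,M_A)$, with $|T^n|^2\le nP$;
\item a reply $F$, computed from $(Y^n,Z^n,M_B)$, with at most $e^{nR}$ values;
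\item outputs $K=\Phi(X^n,M_A,F)$ and $L=\Psi(Y^n,Z^n,M_B)$ in a finite set $\mathcal K$.
\end{enumerate}
Put
\[
S=\frac{P|G|^2}{\sigma^2},\qquad V=\ln(1+S),\qquad \theta=1-e^{-R},\qquad
\kappa=\frac{3200\,(1+R)e^{-R}}{\theta^2}.
\]
We assume $\E V<\infty$ throughout. The essential suprema of $S$ and $V$, possibly infinite, are denoted by $s_{\max}$ and $v_{\max}$.

\subsection{Rates and Capacities}
\begin{definition}
A sequence of protocols is \emph{reliable} if $\PP[K\ne L]\to0$ and $\ln|\mathcal K|=O(n)$. Its rate in state $g$ is $H_n(g)=H(K|G=g)/n$. The \emph{expected CR capacity} $C_{XY}(R)$ is the supremum of $\limsup_n\E H_n(G)$ over reliable sequences. Without a source, we write $C(R)$.
\end{definition}

Reliability allows no outage. It is the amount of CR that varies with the state. If both terminals knew $G$, the capacity without a source would be $\bar C(R)=R+\E V$, attained by sending random messages in both directions.

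For $0\le\eta<1$, let $s_\eta=\sup\{s:\PP[S<s]\le\eta\}$. By \cite{EWDB}, $\PP[S\ge s_\eta]\ge1-\eta$, and $C_\eta=\ln(1+s_\eta)$ is the $\eta$-outage capacity of the channel.

\begin{definition}
A reliable sequence without a source is \emph{$\eta$-outage optimal} if, for every $\delta>0$,
\[
\liminf_n\PP[H_n(G)\ge R+C_\eta-\delta]\ge1-\eta .
\]
\end{definition}
No number larger than $R+C_\eta$ can be attained in this sense, by \eqref{eq:cr} and \eqref{eq:dp} below.

\begin{definition}
Suppose that there is no source, and that an eavesdropper sees $G$, $F$ and $Z_E^n=\sqrt{s_E/P}\,T^n+\xi_E^n$. Here $s_E\ge0$ is a known constant and $\xi_E^n$ is independent standard complex Gaussian noise. The \emph{expected key capacity} $C_{SK}(R)$ is defined like $C(R)$, with the added requirement $I(K;F,Z_E^n|G)/n\to0$.
\end{definition}

\subsection{Main Results}
We first state the inequality. Let $T$ be a random vector in $\mathbb R^{2n}$ with $\E|T|^2=2n$ and $\E|T|^4<\infty$. Let $W$ be arbitrary side information. Put $Z_s=\sqrt s\,T+N$, where $N$ is standard Gaussian and independent of $(T,W)$. Define the \emph{deficit}
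\[
d(v)=v-\tfrac1nI(T;Z_s|W),\qquad v=\ln(1+s).
\]

\begin{theorem}\label{th:ineq}
Let $R,s>0$, $0<\tau\le1$ and $\mu=se^{-R}/(1+\theta s)$. If $U-(Z_s,W)-T$ and $I(U;Z_s|T,W)<\infty$, then
\begin{equation}\label{eq:main}
\tfrac1nI(U;T|W)\le\ln(1+\theta s)+\mu\Big[\tfrac1nI(U;Z_s|T,W)-R\Big]-d(v)+\frac{\kappa}{\tau^4}\big[d(v+\tau)-d(v)\big].
\end{equation}
\end{theorem}
Equality holds when $W$ is constant, $T$ is standard Gaussian, and $U$ is $Z_s$ plus independent Gaussian noise of variance $1/(e^R-1)$.

For $s_*\in[0,\infty]$, define
\begin{equation}\label{eq:ach}
C(R;s_*)=R+\E[\ln(1+\theta S);S<s_*]+\PP[S\ge s_*]\ln(1+s_*),
\end{equation}
where the last term is zero if $s_*=\infty$. Put $C_*(R)=C(R;s_{\max})$. Unless $S$ has an atom at $s_{\max}$, this equals $R+\E\ln(1+\theta S)$.

\begin{theorem}\label{th:cap}
For every state distribution, every $R>0$ and every $s_*$, we have $C(R)\ge C(R;s_*)$. If $\tau\in(0,1]$ and $v_0\in[0,\infty]$ satisfy
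\begin{equation}\label{eq:cond}
\kappa\,\PP[u-\tau\le V<u,\ V\le v_0]\le\tau^4\,\PP[V\ge u]\qquad\text{for all }u>0,
\end{equation}
then
\begin{equation}\label{eq:cap}
C_*(R)\le C(R)\le C_*(R)+\PP[v_0<V<v_{\max}]\ln\frac1\theta .
\end{equation}
\end{theorem}

We say that $S$ has a \emph{doubling tail} with constant $c>0$ if $\PP[S\ge2x]\ge c\,\PP[S\ge x]>0$ for all $x>0$. Every regularly varying tail is doubling. An example is the Fisher--Snedecor model of composite fading \cite{Fdist}.

\begin{corollary}\label{cor}
\begin{enumerate}
\item \emph{Doubling tails.} If $S$ has a doubling tail with constant $c$ and $\kappa\le\min\{c^2,\PP[V\ge2]\}$, as holds for all large $R$, then
\[
C(R)=R+\E\ln\big(1+(1-e^{-R})S\big).
\]
\item \emph{An isolated best state.} Suppose that $v_{\max}<\infty$ and, for some $\tau\in(0,1]$, that $\PP[v_{\max}-\tau<V<v_{\max}]=0$ and $\kappa\,\PP[V<v_{\max}]\le\tau^4\,\PP[V=v_{\max}]$. Then $C(R)=C_*(R)$. This covers every finite-state distribution for all large $R$. It also covers any given $R>0$ and $\tau$ when fades are sufficiently rare.
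\item \emph{Arbitrary fading.} For every state distribution,
\[
\lim_{R\to\infty}e^R\big[\bar C(R)-C(R)\big]=\E\Big[\frac S{1+S};\,S<s_{\max}\Big].
\]
\item \emph{Rayleigh fading.} If $S$ is exponential, then for all large $R$,
\[
\exp(-2e^R)\le C(R)-R-\E\ln(1+\theta S)\le\exp(-e^{R/5}).
\]
\item \emph{Worst-case loss.} For every $R>0$, the supremum of $\bar C(R)-C(R)$ over all state distributions equals $-\ln(1-e^{-R})$.
\end{enumerate}
\end{corollary}
For example, with a reply of one bit per channel use, ignorance of the state costs at most one bit per channel use. No smaller bound is valid for all distributions.

\begin{theorem}\label{th:out}
Let the state distribution, $R>0$ and $\eta\in[0,1)$ be arbitrary. Every $\eta$-outage optimal sequence satisfies, for every $\delta>0$,
\[
\PP\big[S<s_\eta,\ H_n(G)>R+\ln(1+\theta S)+\delta\big]\to0 .
\]
Some $\eta$-outage optimal sequence has $H_n(G)\to R+\ln(1+\theta S)$ in probability on the outage event $\{S<s_\eta\}$.
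\end{theorem}

\begin{theorem}\label{th:ext}
\begin{enumerate}
\item The upper bound in \eqref{eq:cap} holds under \eqref{eq:cond} for $C_{XY}(R)-I(X;Y)$. If $\PP[G=0]=0$, then $\liminf_{P\to\infty}[C_{XY}(R)-C_*(R)]\ge I(X;Y)$. If, in addition, the tail is doubling and $\kappa\le c^2$, then
\[
C_{XY}(R)=I(X;Y)+R+\E\ln(1+\theta S)+o(1)\qquad(P\to\infty).
\]
\item Put $\tilde S=S/(1+s_E)$ and $\tilde V=\ln(1+\tilde S)$. If \eqref{eq:cond} holds for $\tilde V$, then
\[
0\le C_{SK}(R)-\E\ln(1+\theta\tilde S)\le\PP[\tilde V>v_0]\ln\frac1\theta .
\]
In particular, $C_{SK}(R)=\E\ln(1+\theta\tilde S)$ for a doubling tail and all large $R$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constant $3200$ is not optimized, and $\kappa<1$ requires $R$ above roughly $10.5$ nats. Some condition on the distribution is necessary for $C(R)=C_*(R)$, since part 4 of Corollary~\ref{cor} shows that equality fails for Rayleigh fading at large $R$.
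\end{remark}

\section{Proof of Theorem \ref{th:ineq}}\label{sec3}
We insert a slightly better output $Z'$ between $T$ and $Z_s$. We then interpolate between maximizing $I(U;Z'|W)$, which is trivial, and maximizing the functional in \eqref{eq:main}. A maximizer cannot be improved by appending a weak Gaussian observation. This perturbation argument, in the spirit of \cite{GA}, constrains its second moments, and these in turn control the slope of the interpolation. As in \cite{PSS,BS}, we measure the structure of the input by its minimum mean square error.

In this section, $\I$ denotes mutual information conditioned on $W$ and divided by $n$. For random vectors in $\mathbb R^{2n}$, put $\langle f,f'\rangle=\E[f\cdot f']/(2n)$, $\|f\|^2=\langle f,f\rangle$ and $\mmse(f|U)=\|f-\E[f|U]\|^2$.

We use two standard identities. Let $Q_u=\sqrt u\,f+N_0$, with $\E|f|^4<\infty$ and independent standard Gaussian $N_0$. The derivative of $I(f;Q_u|U)/n$ in $u$ is $\mmse(f|Q_u,U)$ \cite{GSV}. The derivative of the latter is $-\E\operatorname{tr}[\operatorname{Cov}(f|Q_u,U)^2]/(2n)$ \cite{PP}. Hence
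\begin{equation}\label{eq:small}
u\mmse(f|U)-u^2\,\E|f|^4\le\tfrac1nI(f;Q_u|U)\le u\mmse(f|U),
\end{equation}
and
\begin{equation}\label{eq:eps}
d(v)=\int_0^v\varepsilon(u)\,du,\qquad \varepsilon(v)=1-(1+s)\mmse(T|Z_s,W)\in[0,1].
\end{equation}

\subsection{An Intermediate Output}
Fix $t\in(0,1]$ and define $s'$ by $1+s'=e^t(1+s)$. Put
\[
\rho=\frac s{1+s},\quad \rho'=\frac{s'}{1+s'},\quad r=\frac\rho{\rho'},\quad
k=\frac1{1-e^{-t}},\quad \omega=e^t\varepsilon(v+t),\quad\beta=1+\mu .
\]
Then $k>1$, $\omega\le e$ and $r/(1-r)=ks$. We rescale $Z_s$ to unit norm and realize it as
\[
Z'=\sqrt{\rho'}\,T+\sqrt{1-\rho'}\,N',\qquad
Z=\sqrt r\,Z'+\sqrt{1-r}\,N''=\sqrt\rho\,T+\sqrt{1-\rho}\,N,
\]
with independent standard Gaussian vectors $N',N''$. Call $U$ \emph{admissible} if it contains $W$, satisfies $U-(Z,W)-(T,Z')$, and has $\I(U;Z|T)<\infty$. It suffices to consider such $U$. Given $W$, we have the chain $T-Z'-Z-U$.

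Define
\begin{align*}
\zeta&=Z-\sqrt{1+s}\;\E[N|Z,W], & O_1&=T/\sqrt\rho-Z,\\
\chi&=\sqrt r\,\big(Z'-\sqrt{1+s'}\;\E[N'|Z',W]\big), & O_2&=Z'/\sqrt r-Z .
\end{align*}
The vectors $\zeta$ and $\chi$ measure how far optimal estimation of $T$ is from being linear. In particular, $\chi=\sqrt\rho\,(1+s')(\E[T|Z',W]-\sqrt{\rho'}Z')$. Since $\langle T,Z'\rangle=\sqrt{\rho'}$ and $\|Z'\|=1$, we obtain
\begin{equation}\label{eq:norms}
\|\chi\|^2=s\omega,\qquad\langle\chi,Z'\rangle=\langle\chi,Z\rangle=0,\qquad\|O_1\|^2=\frac1s,\qquad\|O_2\|^2=\frac1{ks}.
\end{equation}
Regressing $N'$ and $N''$ on $N$ gives
\[
\sqrt{1+s'}\;\E[N'|Z,W]=\sqrt r\,(Z-\zeta),\qquad \E[N''|Z,W]=\sqrt{1-r}\,(Z-\zeta).
\]
Together with the chain $N'-(Z',W)-Z$, this yields
\begin{equation}\label{eq:means}
\E[O_1|Z,W]=\frac\zeta s,\qquad \E[O_2|Z,W]=\frac\zeta{ks},\qquad\E[\chi|Z,W]=\zeta .
\end{equation}

\subsection{Two Linear Estimators}
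For admissible $U$, put $\tilde Z=Z-\E[Z|U]$ and
\[
a=\|\tilde Z\|^2,\quad p=as,\quad x=-\langle\tilde Z,\zeta\rangle,\quad z=\frac{x^2}{p\omega},\quad
\alpha_1=\frac1{1+p},\quad\alpha_2=\frac1{1+kp},\quad w=z\alpha_2 .
\]
The Gaussian maximum entropy bound gives $\I(U;Z|T)\ge\ln((1-\rho)/a)$, so $a>0$. If $\omega=0$, then $\chi=\zeta=0$ and $x=0$. In that case we set $z=0$ and omit the terms involving $\chi$. Define also
\begin{align*}
\Lambda(U)&=\I(U;Z'|T)+\mu\I(U;Z|T)=\beta\I(U;Z'|T)+\mu\I(U;Z|Z'),\\
\varphi(p)&=\ln\frac{1+ks}{1+kp}-\beta\ln\frac{1+s}{1+p}+\mu\ln\frac sp .
\end{align*}

\begin{lemma}\label{lem:est}
Every admissible $U$ satisfies
\begin{align}
b_1:=\mmse(Z|U,T)&\le a\alpha_1(1+2x\alpha_1),\label{eq:b1}\\
b_2:=\mmse(Z|U,Z')&\le a\alpha_2(1+2x\alpha_2-w),\label{eq:b2}\\
\Lambda(U)&\ge\varphi(p)-2x(\beta\alpha_1-\alpha_2)+\mu w.\label{eq:Lam}
\end{align}
\end{lemma}
\begin{proof}
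By \eqref{eq:means}, the inner products of $\tilde Z$ with $O_1$, $O_2$ and $\chi$ are $-x/s$, $-x/(ks)$ and $-x$. The vectors
\[
\alpha_1(\tilde Z-pO_1)\qquad\text{and}\qquad\alpha_2\Big(\tilde Z-kpO_2+\frac x{s\omega}\chi\Big)
\]
differ from $Z$ by functions of $(U,T)$ and $(U,Z')$, respectively. By \eqref{eq:norms}, their squared norms are $a\alpha_1^2(1+p+2x)$ and $a\alpha_2^2(1+kp+2x-z)$. This proves \eqref{eq:b1} and \eqref{eq:b2}.

The maximum entropy bound and $\ln(1+u)\le u$ now give
\[
\I(U;Z|Z')\ge\ln\frac{1-r}{b_2}\ge-\ln\big((1+ks)a\alpha_2\big)-2x\alpha_2+w .
\]
Next, write $N'=\gamma N+\sqrt{1-\gamma^2}\,N^\perp$, where $1-\gamma^2=(1+s)/(1+ks)$ and $N^\perp$ is standard Gaussian and independent of $(T,N,U)$. Then $\mmse(N'|U,T)=(1-\gamma^2)(1+(k-1)sb_1)$. By \eqref{eq:b1},
\[
1+(k-1)sb_1\le\frac{\alpha_1}{\alpha_2}\big(1+2x(\alpha_1-\alpha_2)\big).
\]
Therefore
\[
\I(U;Z'|T)\ge-\ln\mmse(N'|U,T)\ge\ln\frac{(1+ks)\alpha_2}{(1+s)\alpha_1}-2x(\alpha_1-\alpha_2).
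\]
Adding the two information bounds with weights $\mu$ and $\beta$ gives \eqref{eq:Lam}.
\end{proof}

The terms linear in $x$ are the possible benefit of knowing the codebook. Cauchy--Schwarz alone bounds them by a multiple of $\sqrt\omega$, which is too weak for an exact capacity result. The quadratic term $w$ will reduce this to a multiple of $\omega$.

\subsection{Optimality Conditions}
For $0\le\lambda\le1$, let
\[
J_\lambda(U)=\I(U;Z')-\lambda\Lambda(U)=\I(U;Z)-(1-\lambda)\I(U;Z|Z')-\lambda\beta\I(U;Z|T),
\]
and let $J^*(\lambda)$ be its supremum over admissible $U$. Then $J_1(U)=\I(U;T)-\mu\I(U;Z|T)$, and
\begin{equation}\label{eq:start}
0\le J^*(\lambda)\le\I(Z;Z')=\I(Z;T)+\I(Z;Z'|T)=\ln(1+ks)-d(v).
\end{equation}

Fix $\lambda\in(0,1]$ and a maximizing sequence for $J_\lambda$. By \eqref{eq:start}, $\Lambda$ is bounded along it, so $a$ stays away from zero. Pass to a subsequence along which $a$, $x$, $\Lambda$ and $y:=\mmse(\zeta|U)$ converge. From now on, these symbols and those derived from them denote the limits. Inequality \eqref{eq:Lam} persists. Put
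\[
D(p)=(1-\lambda)\frac{kp}{1+kp}+\lambda\beta\frac p{1+p},\qquad \Delta=(D(p)-\lambda\mu)_+,
\]
\[
q=x_+\alpha_1,\qquad\beta_\lambda=1+\lambda\mu,\qquad\nu=\frac\mu{1-\lambda+\lambda\mu}.
\]
We will repeatedly use $\alpha_2\le\alpha_1\le k\alpha_2$.

\begin{lemma}\label{lem:opt}
We have $z\le1$, $w\le2\lambda\nu$ and $\Delta\le\big(2\beta_\lambda q-(1-\lambda)w/k\big)_+$.
\end{lemma}
\begin{proof}
Let $f$ be $Z$ or $\zeta$. Both are functions of $(Z,W)$ with finite fourth moment, so $(U,Q_u)$ is admissible whenever $U$ is. By the chain rule and \eqref{eq:small},
\[
J_\lambda(U,Q_u)-J_\lambda(U)\ge u\big[\mmse(f|U)-(1-\lambda)\mmse(f|U,Z')-\lambda\beta\mmse(f|U,T)\big]-u^2\E|f|^4 .
\]
If $J_\lambda(U)\ge J^*(\lambda)-\delta$, then taking $u=\sqrt\delta$ bounds the bracket by $\sqrt\delta(1+\E|f|^4)$. Its upper limit along the maximizing sequence is thus at most zero.

For $f=Z$, insert \eqref{eq:b1} and \eqref{eq:b2} and divide by $a$. Since $(1-\lambda)\alpha_2+\lambda\beta\alpha_1=\beta_\lambda-D(p)$, we get
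\[
D(p)-\lambda\mu\le2x\big((1-\lambda)\alpha_2^2+\lambda\beta\alpha_1^2\big)-(1-\lambda)w\alpha_2\le\alpha_1\big(2\beta_\lambda q-(1-\lambda)w/k\big).
\]
This proves the last claim.

For $f=\zeta$, we may assume $\omega>0$. By \eqref{eq:means}, $\langle\zeta-\E[\zeta|U],\chi\rangle=\mmse(\zeta|U)$. Projecting $\zeta-\E[\zeta|U]$ onto $\chi$ therefore gives, in the limit,
\[
y\le(1-\lambda)\Big(y-\frac{y^2}{s\omega}\Big)+\lambda\beta y .
\]
Hence $(1-\lambda)y\le\lambda\mu s\omega$. Also $y\le\|\zeta\|^2\le\|\chi\|^2=s\omega$, and $x^2\le ay$ by Cauchy--Schwarz. So $z\le y/(s\omega)$ satisfies $z\le1$ and $(1-\lambda)z\le\lambda\mu$. It follows that $(1-\lambda+\lambda\mu)z\le2\lambda\mu$, and $w\le z\le2\lambda\nu$.
\end{proof}

The function $D$ increases from $0$ to $\beta_\lambda$, and $\beta_\lambda p\alpha_1\le D(p)\le k\beta p$. Hence $D(p_\lambda)=\lambda\mu$ has a unique solution, and
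\begin{equation}\label{eq:plam}
\frac{\lambda\mu}{k\beta}\le p_\lambda\le\lambda\mu,\qquad p_1=\mu .
\end{equation}

\begin{lemma}\label{lem:slope}
We have $\Lambda\ge\varphi(p_\lambda)-72k^3\beta\omega\nu$.
\end{lemma}
\begin{proof}
Differentiation gives
\[
-\varphi'(p)=(k-1)\alpha_1\alpha_2+\frac{\mu\alpha_1}p,\qquad D'(p)=(1-\lambda)k\alpha_2^2+\lambda\beta\alpha_1^2 .
\]
Thus $D'\ge\alpha_1\alpha_2$. On $[p_\lambda,\infty)$ we also have $pD'\ge\alpha_2D\ge\alpha_1\lambda\mu/k$, and so $-\varphi'\le2kD'/\lambda$ there. Since $\varphi$ is decreasing, in all cases
\[
\varphi(p_\lambda)-\varphi(p)\le2k\Delta/\lambda .
\]
From $q^2\le z\omega p\alpha_1^2$ we obtain
\begin{equation}\label{eq:q}
q^2\le\omega/4\le1,\qquad q^2\le k\omega w\,p\alpha_1 .
\end{equation}
Moreover $p\alpha_1\le D(p)\le\mu+\Delta$, so
\[
2x(\beta\alpha_1-\alpha_2)=2x\alpha_1\big(\mu+(k-1)p\alpha_2\big)\le2q(\mu+kp\alpha_1)\le4k\mu q+2k\Delta .
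\]
With \eqref{eq:Lam}, these bounds give
\begin{equation}\label{eq:two}
\varphi(p_\lambda)-\Lambda\le\Big(4k\mu q-\frac{\mu w}2\Big)+\Big(\frac{4k\Delta}\lambda-\frac{\mu w}2\Big).
\end{equation}

In the first term, use $q\le\sqrt{k\omega w}$ and maximize over $w$. The result is at most $8k^3\omega\mu\le8k^3\beta\omega\nu$.

The second term is nonpositive if $\Delta=0$. Otherwise put $h=k\beta\omega$. By \eqref{eq:q}, $(\beta_\lambda q)^2\le hwD(p)$. Lemma~\ref{lem:opt} then gives $D(p)\le\lambda\mu+2\sqrt{hwD(p)}$. Hence $\sqrt{D(p)}\le\sqrt{\lambda\mu}+2\sqrt{hw}$ and $\beta_\lambda q\le\sqrt{hw\lambda\mu}+2hw$. Applying Lemma~\ref{lem:opt} again,
\begin{align*}
\frac{4k\Delta}\lambda-\frac{\mu w}2
&\le\frac{16khw}\lambda+\bigg(8k\sqrt{\frac{h\mu w}\lambda}-\frac{1-\lambda+\lambda\mu}{2\lambda}\,w\bigg)\\
&\le32kh\nu+32k^2h\nu\le64k^3\beta\omega\nu .
\end{align*}
Here we used $w\le2\lambda\nu$ in the first summand and maximized the parenthesis over $w$. Substituting both bounds in \eqref{eq:two} proves the lemma.
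\end{proof}

\subsection{Integration}
For $\lambda'<\lambda$, evaluating $J_{\lambda'}$ along the maximizing sequence for $J_\lambda$ gives
\[
J^*(\lambda')\ge J^*(\lambda)+(\lambda-\lambda')\big(\varphi(p_\lambda)-72k^3\beta\omega\nu\big).
\]
The last factor is continuous in $\lambda\in(0,1]$. Summing over partitions of $[\lambda_0,1]$ with vanishing mesh yields
\begin{equation}\label{eq:int}
J^*(1)\le J^*(\lambda_0)-\int_{\lambda_0}^1\varphi(p_\lambda)\,d\lambda+72k^3\beta\omega\int_0^1\nu\,d\lambda .
\end{equation}
To evaluate the first integral, let $\Gamma(\lambda,p)=\ln\frac{1+ks}{1+kp}-\lambda\varphi(p)$. Then $\partial_p\Gamma=(\lambda\mu-D(p))/p$, so the derivative of $\Gamma(\lambda,p_\lambda)$ is $-\varphi(p_\lambda)$. By \eqref{eq:plam}, $\Gamma(\lambda,p_\lambda)\to\ln(1+ks)$ as $\lambda\to0$. Since $1+\mu=(1+s)/(1+\theta s)$, we have $\Gamma(1,\mu)=\ln(1+\theta s)-\mu R$. Using \eqref{eq:start} and letting $\lambda_0\to0$ in \eqref{eq:int}, we obtain
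\[
J^*(1)\le\ln(1+\theta s)-\mu R-d(v)+72k^3e^t\beta\,\varepsilon(v+t)\int_0^1\nu\,d\lambda .
\]

It remains to bound the coefficient. We have $\mu\le\bar\mu:=e^{-R}/\theta$ and $\beta\le1/\theta$. Since $\nu$ increases with $\mu$,
\[
\int_0^1\nu\,d\lambda\le\int_0^1\frac{\bar\mu\,d\lambda}{1-\lambda+\lambda\bar\mu}\le\bar\mu\big(1+(\ln(1/\bar\mu))_+\big)\le(1+R)\bar\mu .
\]
The function $t^3k^3e^t$ is increasing and is less than $11$ at $t=1$. Therefore
\[
J^*(1)\le\ln(1+\theta s)-\mu R-d(v)+\frac\kappa{4t^3}\,\varepsilon(v+t).
\]
The left side does not depend on $t$. Averaging over $t\in(0,\tau]$ with density $4t^3/\tau^4$ and using \eqref{eq:eps} gives \eqref{eq:main}. This proves Theorem~\ref{th:ineq}.

\section{Proofs of Theorems \ref{th:cap}--\ref{th:ext}}\label{sec4}
\subsection{Converse Proof}
Fix a reliable sequence and condition on $G=g$. Put $M=(X^n,M_A)$, $U=(L,F)$ and $W=Y^n$. Identify $\sqrt{2/P}\,T^n$ with $T\in\mathbb R^{2n}$. After a rotation and a scaling, the channel output is $Z_s$ with $s=P|g|^2/\sigma^2$. If $\E|T|^2<2n$, add a constant vector to $T$ to obtain equality. This changes no mutual information. The law of $(T,W)$ does not depend on $g$, so \emph{a single deficit function $d_n$ serves all states}.

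By Fano's inequality, $H(K|L)$ and $H(L|K)$ are at most $n\delta_n(g)$, where
\[
\delta_n(g)=\tfrac1n\big(\ln2+\PP[K\ne L|G=g]\ln|\mathcal K|\big),\qquad\E\delta_n(G)\to0 .
\]
Since $K$ is a function of $(M,F)$, we have $H(U|M)\le n(R+\delta_n(g))$. Since $T$ is a function of $M$ and $U-(T,W)-M$,
\begin{equation}\label{eq:rate}
I(U;Z_s|T,W)\le H(U|T,W)=H(U|M,W)\le n(R+\delta_n(g)).
\end{equation}
Also $I(U;M)\le I(W;M)+I(U;M|W)=nI(X;Y)+I(U;T|W)$. From $H(K)\le H(U)+H(K|L)$ we conclude that
\begin{equation}\label{eq:cr}
H_n(g)\le I(X;Y)+R+\tfrac1nI(U;T|W)+2\delta_n(g).
\end{equation}
Data processing gives
\begin{equation}\label{eq:dp}
\tfrac1nI(U;T|W)\le v-d_n(v).
\end{equation}
Theorem~\ref{th:ineq} and \eqref{eq:rate} give
\begin{equation}\label{eq:state}
\tfrac1nI(U;T|W)\le\ln(1+\theta s)-d_n(v)+\frac\kappa{\tau^4}\big[d_n(v+\tau)-d_n(v)\big]+\bar\mu\delta_n(g),
\end{equation}
which also holds trivially when $s=0$.

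\emph{Expected CR capacity.} Use \eqref{eq:state} for $v\le v_0$ and \eqref{eq:dp} for $v>v_0$. By \eqref{eq:eps} and Fubini's theorem, the expectation of all the deficit terms is
\[
\int_0^\infty\varepsilon_n(u)\Big(\frac\kappa{\tau^4}\PP[u-\tau\le V<u,\ V\le v_0]-\PP[V\ge u]\Big)du .
\]
Condition \eqref{eq:cond} makes this nonpositive. Hence
\[
C_{XY}(R)\le I(X;Y)+R+\E[\ln(1+\theta S);V\le v_0]+\E[V;V>v_0].
\]
Since $0\le V-\ln(1+\theta S)\le\ln(1/\theta)$, the upper bounds in Theorem~\ref{th:cap} and in part 1 of Theorem~\ref{th:ext} follow.

\emph{Rates in outage.} Consider an $\eta$-outage optimal sequence and fix $\delta>0$. By the definition of $s_\eta$, we have $\PP[V<C_\eta+\delta]>\eta$. So for large $n$ there is a state $g$ with $v<C_\eta+\delta$, $H_n(g)\ge R+C_\eta-\delta$ and $\delta_n(g)\le\delta$. This selection follows the converse in \cite{EWDB}. By \eqref{eq:cr} and \eqref{eq:dp}, $v-d_n(v)\ge C_\eta-3\delta$. Both $d_n(u)$ and $u-d_n(u)$ are nondecreasing, so
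\[
d_n(C_\eta)\le d_n(C_\eta+\delta)\le4\delta .
\]
Thus $d_n(C_\eta)\to0$. For each $v<C_\eta$, apply \eqref{eq:state} with $\tau=\min\{1,C_\eta-v\}$. The deficit terms tend to zero pointwise, and $\delta_n(G)\to0$ in probability. With \eqref{eq:cr}, this proves the converse of Theorem~\ref{th:out}.

\emph{Secret keys.} Now let $W=\sqrt{s_E}\,T+N_E$ be the eavesdropper's observation in real form, with $T$ unshifted. The chain $U-(T,W)-M$ and \eqref{eq:rate} still hold, and
\[
H(K|F,W)\le I(M;L|F,W)+n\delta_n(g)\le I(U;T|W)+n\delta_n(g).
\]
Put
\[
\tilde T=\sqrt{1+s_E}\,\Big(T-\frac{\sqrt{s_E}}{1+s_E}W\Big)=\frac{T-\sqrt{s_E}\,N_E}{\sqrt{1+s_E}} .
\]
Then $\E|\tilde T|^2\le2n$ and $\E|\tilde T|^4<\infty$. Given $W$, the pair $(T,Z_s)$ is equivalent to $(\tilde T,\sqrt{s/(1+s_E)}\,\tilde T+N)$. So \eqref{eq:dp} and \eqref{eq:state} hold with $s/(1+s_E)$ in place of $s$, for the deficit of the suitably shifted $\tilde T$. Averaging as before and using the secrecy condition gives the upper bound in part 2 of Theorem~\ref{th:ext}.

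\subsection{Direct Proof}
This part combines known tools. We first assume that $B$ knows the gain and that the SNR belongs to a finite grid $0=s_0<s_1<\dots<s_m$. The grid index is included in the reply at negligible rate. Normalize the input power to one. Gaussian inputs are drawn with slightly smaller variance and replaced by zero if they violate the power constraint. This has vanishing probability and an arbitrarily small cost in rate, so we suppress it in the notation.

We use the soft covering lemma \cite{Cuff}: if $e^{nr}$ codewords are drawn i.i.d.\ from $P_U^n$ and $r>I(U;Z)$, then the output of the memoryless channel $P_{Z|U}$ for a uniformly chosen codeword is within expected total variation $o(1)$ of $P_Z^n$.

\emph{Step 1: Gaussian input.} Fix $0<R'<R$, put $\theta'=1-e^{-R'}$, and let $\delta>0$ be small. Let $T^n$ be i.i.d.\ Gaussian. At a grid point $s>0$, let $Z=\sqrt s\,T+N$ be a single complex output. Let $U$ be $Z$ plus independent complex Gaussian noise of variance $1/(e^{R'}-1)$. Then
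\[
I(U;Z|T)=R',\qquad I(U;T)=\ln(1+\theta's),\qquad I(U;T)-I(U;Z_E)=\ln\Big(1+\frac{\theta's}{1+s_E}\Big).
\]
Without an eavesdropper, take $s_E=0$. Draw a $U$-codebook indexed by triples $(F,K_1,K_2)$ of respective rates
\[
R'+2\delta,\qquad I(U;T)-I(U;Z_E)-2\delta,\qquad I(U;Z_E)+\delta .
\]
Consider the ideal law under which the triple is uniform and $(Z^n,T^n,Z_E^n)$ is generated memorylessly from its codeword. The pair $(K_1,K_2)$ has rate below $I(U;T)$, so it is decodable from $(F,T^n)$. By soft covering, $Z_E^n$ is asymptotically independent of $(F,K_1)$ and $Z^n$ is asymptotically i.i.d., both in total variation.

Terminal $B$ draws the triple from its ideal conditional law given $Z^n$, which is the likelihood encoder of \cite{SCP}, and sends $F$. The actual and ideal joint laws then differ by $o(1)$ in total variation. The triple is therefore almost uniform CR of rate at least $R'+\ln(1+\theta's)$, and $K_1$ is a secret key. At $s=0$, $B$ sends a random message as the CR, and the key is constant.

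\emph{Step 2: A finite threshold.} The case $s_*=0$ is trivial. For $0<s_*<\infty$, let $A$ send a uniformly chosen word from a random Gaussian codebook of rate $\ln(1+s_*)-\delta$. Choose the grid so that no point has exactly this capacity.

At grid points of larger capacity, $B$ decodes the word and replies with a random message of rate $R'$. The pair is the CR. At the other points, use Step 1. Averaged over the input codebook, $T^n$ is i.i.d., so the disagreement probability vanishes on average. By soft covering, $Z^n$ is asymptotically i.i.d.\ even given the input codebook. The triple is generated from $Z^n$ alone and so remains almost uniform. By Markov's inequality, one choice of codebooks works at all grid points.

\emph{Step 3: A source.} Let $\ln(1/\pi)=H(X|Y)+2\delta$. Give power $\pi$ to the preceding input. Superpose a Gaussian codeword of power $1-\pi$ that carries a Slepian--Wolf description \cite{SW} of $X^n$ at rate $H(X|Y)+\delta$. This codeword is decodable whenever
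\[
\ln\frac{1+s}{1+\pi s}>H(X|Y)+\delta,
\]
which holds above a finite SNR $\hat s$ that does not depend on $P$. There, $B$ recovers $X^n$, subtracts the codeword, and runs Steps 1 and 2 at SNR $\pi s$ with threshold $\pi s_{\max}$. The resulting CR is asymptotically independent of $X^n$, and the terminals append $X^n$ to it. Since $\ln(1+\pi u)\ge\ln\pi+\ln(1+u)$, the net gain is at least $I(X;Y)-2\delta$. Below $\hat s$ they output a constant. The expected rate lost in these states tends to zero as $P\to\infty$ if $\PP[G=0]=0$.

\emph{Step 4: An unknown gain.} Spend a fraction $\delta$ of the block on pilots. This gives $B$ an estimate $\hat g$ such that $\sqrt n(\hat g-g)$ is bounded in probability. Choose positive grid points that are not atoms of $S$. Terminal $B$ selects the largest $s_j\le P|\hat g|^2/\sigma^2$. For almost every $g$, this is the largest grid point not exceeding $s$, with probability tending to one.

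If $j=0$, the channel output is not used. Otherwise $B$ divides it by $\hat g$ and adds private noise to reach the nominal noise level $1/s_j$. It then holds the nominal output with $T^n$ replaced by $(g/\hat g)T^n$. Given $\hat g$, put $\ell_n=ns_j|g/\hat g-1|^2$, which is bounded in probability. The divergence of the actual joint law from the nominal law $P_0$ is at most $\ell_n$, and their likelihood ratio has second moment at most $e^{2\ell_n}$ under $P_0$. By Cauchy--Schwarz, events of vanishing nominal probability have vanishing actual probability. Reliability is thus preserved.

If $r_j$ is the nominal rate, then $-\ln P_0(K)\ge nr_j-o(n)$ with probability tending to one under $P_0$, and hence also under the actual law. By data processing,
\[
H(K|g,\hat g)\ge\E[-\ln P_0(K)\,|\,g,\hat g]-\ell_n .
\]
Entropy is nonnegative and conditioning does not increase it, so $\liminf_nH_n(g)\ge r_j$. For a key, the same argument with $P_0(K|F,Z_E^n)$ gives $H(K|F,Z_E^n,G=g)\ge nr_j-o(n)$. The key takes at most $e^{nr_j}$ values given $j$, so the normalized leakage vanishes, also on average by bounded convergence.

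Finally, apply Fatou's lemma, let $R'\to R$ and $\delta\to0$, and refine and extend the grid. This proves that \eqref{eq:ach} is achievable and gives both lower bounds in Theorem~\ref{th:ext}. For Theorem~\ref{th:out}, take $s_*=s_\eta$. The normalized alphabet sizes $n^{-1}\ln|\mathcal K|$ are then uniformly bounded, so a diagonal sequence is reliable. It attains $R+C_\eta$ on $\{S\ge s_\eta\}$ and at least $R+\ln(1+\theta S)$ elsewhere, in probability. The converse gives the matching upper bound.

\subsection{Proof of Corollary \ref{cor}}
1) For $u\ge2$ we have $e^u-1\le4(e^{u-1}-1)$, so $\PP[V\ge u]\ge c^2\,\PP[V\ge u-1]$. For $u\le2$ we have $\PP[V\ge u]\ge\PP[V\ge2]$. Thus \eqref{eq:cond} holds with $\tau=1$ and $v_0=\infty$. The constant $c<1$ is unchanged when $S$ is scaled, and $\PP[V\ge2]\to1$ as $P\to\infty$ if $\PP[G=0]=0$. This also proves the statements on doubling tails in Theorem~\ref{th:ext}.

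2) If $v_{\max}<\tau$, then $V$ is constant and the claim follows from \eqref{eq:cr} and \eqref{eq:dp}. Otherwise take $v_0=v_{\max}-\tau$. The left side of \eqref{eq:cond} vanishes for $u>v_{\max}$. For $u\le v_{\max}$, it is at most $\kappa\,\PP[V<v_{\max}]\le\tau^4\,\PP[V\ge u]$.

3) We may assume $v_{\max}>0$. Fix $v_0$ and $\tau$ with $v_0+\tau<v_{\max}$. Condition \eqref{eq:cond} holds as soon as $\kappa\le\tau^4\,\PP[V\ge v_0+\tau]$. Hence
\[
\limsup_{R\to\infty}e^R\big[C(R)-C_*(R)\big]\le\PP[v_0<V<v_{\max}],
\]
and the right side tends to zero as $v_0\uparrow v_{\max}$. The claim now follows from
\begin{equation}\label{eq:loss}
\bar C(R)-C_*(R)=\E\Big[-\ln\Big(1-e^{-R}\frac S{1+S}\Big);\,S<s_{\max}\Big].
\end{equation}

4) Let $\bar s=\E S$. For large $R$, take $\tau=\kappa^{1/4}$ and $e^{v_0}=\bar s\ln2/(e^\tau-1)$. For $u\le v_0+\tau$,
\[
\frac{\PP[V\ge u-\tau]}{\PP[V\ge u]}\le\exp\Big(\frac{e^{u-\tau}(e^\tau-1)}{\bar s}\Big)\le2,
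\]
so \eqref{eq:cond} holds. We have $\PP[V>v_0]=\exp(1/\bar s-\ln2/(e^\tau-1))$ and $\tau=O(R^{1/4}e^{-R/4})$. This gives the upper bound. For the lower bound, take $s_*=\bar se^R$. Since $\E[S|S\ge s_*]=s_*+\bar s$, Jensen's inequality gives, for large $R$,
\[
C(R;s_*)-C_*(R)\ge\exp(-e^R)\ln\frac{1+\bar se^R}{1+\bar s(e^R-e^{-R})}\ge\exp(-2e^R).
\]

5) By \eqref{eq:loss}, the loss never exceeds $\ln(1/\theta)$. Let $V$ be exponential with mean $b$. Then $\PP[u-1\le V<u]\le(e^{1/b}-1)\PP[V\ge u]$. For large $b$, condition \eqref{eq:cond} thus holds with $\tau=1$ and $v_0=\infty$, and the loss equals \eqref{eq:loss}. This tends to $\ln(1/\theta)$ as $b\to\infty$. \hfill$\square$

\section{Conclusion}\label{sec5}
With private randomness, a single reply of rate $R>0$ removes outage from CR generation over a SISO slow fading channel. In the model without a source, the worst-case price relative to a known state is exactly $-\ln(1-e^{-R})$. For doubling tails and large $R$, no coding scheme improves on sending Gaussian noise and letting the receiver choose the CR. For finitely many states and large $R$, a single code designed for the best state is optimal.

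We have not determined the exact expected capacity for every distribution and every $R$, nor with a general source at finite power. It would also be of interest to find the best coefficient in Theorem~\ref{th:ineq} and to extend the inequality to multiple antennas.

\end{document}
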